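\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd,booktabs,enumitem,microtype}
\usepackage{cleveref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{{\llbracket N \rrbracket}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Noisy rank-one completion on every mask]{Noisy completion of bounded nonnegative rank-one tensors on every mask: approximation and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank-one tensor of order $d$, with entries bounded by $B$, is observed on an arbitrary mask. The observations carry adversarial noise of size $\sigma\le B$ in the normalized $\ell_p$ norm, where $p$ is a fixed positive integer. If the tensor is nonnegative, we show that one convex program finds, in polynomial time, a rank-one tensor whose residual is at most $6(1+d\log(B/\sigma))^{1/p}$ times $\sigma$. This factor depends neither on the mask nor on the side lengths. We prove that it is optimal up to an absolute constant, unless $\mathrm P=\mathrm{NP}$, for every $d\ge3$ and every integer ratio $B/\sigma$ exceeding a fixed power of $d$. For bounded matrices with arbitrary signs, on any mask, an additional randomized semidefinite step gives the factor $O\bigl((\log(B/\sigma)+\sqrt{\log n})^{1/p}\bigr)$, where $n$ is the sum of the side lengths. A polylogarithmic factor also holds for bounded signed tensors of fixed order on tree-structured masks, which include the masks of image inpainting. For signed tensors of order $d\ge3$ on general masks, a residual below $B/9$ is NP-hard to attain, for arbitrarily small constant $\sigma/B$.
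\end{abstract}

\maketitle

\section{Introduction}

Without noise, rank-one completion is linear algebra. If the observed entries are nonzero, then the logarithms of their magnitudes satisfy a linear system over $\RR$, and their signs satisfy a linear system over $\FF_2$ \cite{SSZ,GL,CL}. With noise, the natural estimator is the rank-one tensor that fits the observations best. Computing it is NP-hard already for matrices \cite{GG}.

Guarantees for tractable methods therefore tend to assume that the mask is random or that the noise is very small. Cifuentes and Li \cite{CL} point out that masks in applications are structured. They show that a semidefinite program (SDP) recovers the tensor with error $O(\sqrt{\|\epsilon\|_\infty})$, where $\epsilon$ is the noise, if the mask satisfies a combinatorial propagation condition. The hidden constant depends on the mask and on the tensor. This leaves open what can be achieved on a given mask at a given noise level.

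We study this question for arbitrary masks. Fix an integer $p\ge1$. For a mask $\Omega\subseteq[n_1]\times\dots\times[n_d]$, let
\[
 \|Z\|_\Omega:=\Bigl(\frac1{|\Omega|}\sum_{\alpha\in\Omega}|Z_\alpha|^p\Bigr)^{1/p}.
\]
The case $p=2$ is least squares, and $p=1$ is the usual loss in the presence of outliers. We are given data $Y$ with $\|T-Y\|_\Omega\le\sigma$, for an unknown rank-one tensor $T$ whose entries have magnitude at most $B$. We seek a rank-one tensor $X$ with $\|X-Y\|_\Omega\le\rho\sigma$, and we call $\rho$ the \emph{factor} of the method. The factor separates the cost of computation from the conditioning of the mask. A method with factor $\rho$ inherits the worst-case error bounds of the best fit on the unobserved entries, with the noise multiplied by at most $\rho$ (\Cref{prop:modulus}).

\subsection*{Contributions}

The answer is governed by the quantity
\begin{equation}\label{eq:Lambda}
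 \Lambda:=1+d\log(B/\sigma).
\end{equation}
Our main result is that the best polynomial-time factor for bounded nonnegative tensors is $\Theta(\Lambda^{1/p})$, provided that $d\ge3$, that $B/\sigma$ is an integer exceeding a fixed power of $d$, and that $\mathrm P\ne\mathrm{NP}$. The implied constants are absolute.

The upper bound (\Cref{thm:nonneg}) holds for every order and every mask. It needs no propagation condition and no lower bound on the entries. The size of the largest entry, which incoherence assumptions are meant to control, enters only through a logarithm. The method is a single convex program in $n=n_1+\dots+n_d$ variables. For $p=2$ its objective agrees, up to a factor of two, with the classical likelihood criterion for incomplete contingency tables, applied to the squares of the data. The lower bound (\Cref{thm:hard}) shows that no polynomial-time method, semidefinite or otherwise, improves on its factor by more than a constant.

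For tensors with arbitrary signs, we show that the only further task is to decode the binary code defined by the mask. We do this by SDP for all matrix masks, and for tensor masks built along a tree (\Cref{thm:signed}). For $d\ge3$ some restriction on the mask is unavoidable (\Cref{prop:xor}). \Cref{tab:summary} collects these results.

\begin{table}[htb]
\centering
\caption{Factors for rank-one tensors bounded by $B$. The algorithms in the second and third rows are randomized.}
\label{tab:summary}
{\small
\begin{tabular}{llll}
\toprule
Tensor & Mask & Polynomial time & NP-hard\\
\midrule
nonnegative & any & $6\Lambda^{1/p}$ & $c\Lambda^{1/p}$ \ ($d\ge3$, $B/\sigma\ge d^C$)\\
signed, $d=2$ & any & $O((\Lambda+\sqrt{\log n})^{1/p})$ & \\
signed & tree & $O((d\Lambda\sqrt{\log n})^{1/p})$ & \\
signed, $d\ge3$ & any & $1+B/\sigma$ (take $X=0$) & below $B/(9\sigma)$\\
\bottomrule
\end{tabular}}
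\end{table}

Three limitations should be kept in mind. The bound $B$ applies to all entries of $T$, including the unobserved ones. The lower bounds concern methods that output a rank-one tensor. Finally, we do not prove a matching lower bound for $d=2$.

\subsection*{Related works}

The starting point of this paper is \cite{CL}, which extends the work of Cosse and Demanet \cite{CD} on connected matrix masks. The stability constants in both papers depend on the dimensions or the mask, and on the entries. Hendrickx, Olshevsky and Saligrama \cite{HOS} analyze weighted least squares in logarithmic coordinates for positive matrices under small noise. See \cite{ZDN} for more recent work on rank-one completion of higher order tensors. For random masks there are strong guarantees in higher rank, both for tensors \cite{BM} and for matrices \cite{KLLST}.

For $d=2$ and $p=2$ our problem is weighted rank-one approximation. Gillis and Glineur \cite{GG} proved that it is NP-hard to solve to inverse polynomial additive accuracy. Razenshteyn, Song and Woodruff \cite{RSW} excluded some constant factor under a hypothesis on random satisfiability, and gave approximation schemes for structured weights. The methods of \cite{MMW,BRW} allow general masks, but they increase the rank and incur an error proportional to the norm of the data. We know of no earlier method with a rank-one output and a polylogarithmic factor on all masks.

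The closest earlier algorithm is due to Aswani \cite{Asw}. He also replaces the squared loss by a loss that is convex in logarithmic coordinates, for positive tensors whose entries are bounded above and below. For $p=2$, our comparison of the two losses is a form of the classical inequality between the Kullback--Leibler divergence and the Hellinger distance; see \cite{BiM}. The new points in the upper bound are its use for $\ell_p$ completion without a lower bound on the entries, and the treatment of signs. The latter relies on the algorithm of Agarwal, Charikar, Makarychev and Makarychev \cite{ACMM}, and on random reference points as in direct sum testing \cite{DG}.

Our lower bound starts from Khot's smooth label cover \cite{Kho}. Encoding labels by linear functions and decoding their large coefficients is the method of Guruswami, Raghavendra, Saket and Wu \cite{GRSW}; see also \cite{BRS}. In those papers the linear constraints are imposed exactly. Here every bit of precision increases $\log(B/\sigma)$, so we replace the exact constraints by local tests whose precision does not depend on the number of labels.

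\subsection*{Notation}

We follow the notation of \cite{CL}. Thus $[m]:=\{1,\dots,m\}$, the index set is $\NN:=[n_1]\times\dots\times[n_d]$ with $d\ge2$, and $n:=n_1+\dots+n_d$. The $k$-th coordinate of $\alpha\in\NN$ is $\alpha_k$, and we call $k$ a \emph{mode}. Logarithms are natural unless a base is shown, and $\log^+:=\max\{\log,0\}$. The zero tensor counts as rank one. All constants hidden by $O(\cdot)$ are absolute.

\section{Noisy rank-one completion and stable recovery}\label{s:problem}

This section states the problem precisely and explains why a small residual gives stable recovery.

An \emph{instance} consists of a nonempty mask $\Omega\subseteq\NN$, given as a list, rational data $Y\in\RR^\Omega$, and rational numbers $0<\sigma\le B$. Polynomial time means polynomial in $n$ and in the bit size of the instance. Rank-one tensors are represented by their factors. Let
\[
 \mathcal R_B:=\bigl\{B\,u^{(1)}\otimes\dots\otimes u^{(d)}:\ u^{(k)}\in[-1,1]^{n_k}\bigr\}.
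\]
These are the rank-one tensors with all entries in $[-B,B]$. The nonnegative ones form the set $\mathcal R_B^+$, obtained by taking $u^{(k)}\in[0,1]^{n_k}$.

\begin{definition}
Let $\mathcal C$ be $\mathcal R_B$ or $\mathcal R_B^+$. A method has \emph{factor} $\rho$ for $\mathcal C$ if it returns a rank-one tensor $X$ with $\|X-Y\|_\Omega\le\rho\sigma$ whenever some $T\in\mathcal C$ satisfies $\|T-Y\|_\Omega\le\sigma$.
\end{definition}

The noise $Y-T$ is arbitrary and may depend on $T$ and $\Omega$. If $\sigma$ is unknown, one can try $\sigma=B,B/2,B/4,\dots$ down to the desired precision and keep the smallest residual.

All our methods return $X\in\mathcal C$. Given any norm $\|\cdot\|$ on $\RR^\NN$, define
\[
 \omega_T(t):=\max\{\|A-T\|:\ A\in\mathcal C,\ \|A-T\|_\Omega\le t\}.
\]
The following standard observation shows that $\omega_T$ measures how well the mask determines $T$.

\begin{proposition}\label{prop:modulus}
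Let $T\in\mathcal C$. If $\|T-Y\|_\Omega\le\sigma$ and $X\in\mathcal C$ has $\|X-Y\|_\Omega\le\rho\sigma$, then $\|X-T\|\le\omega_T((1+\rho)\sigma)$. Conversely, there are $A\in\mathcal C$ and data within distance $\sigma$ of both $T$ and $A$, on which every estimate is at distance at least $\omega_T(2\sigma)/2$ from $T$ or from $A$.
\end{proposition}

\begin{proof}
The first claim is the triangle inequality. For the second, let $A$ attain $\omega_T(2\sigma)$ and take the data $(A+T)/2$.
\end{proof}

\section{A convex program for nonnegative tensors}\label{s:convex}

The main result of this section is \Cref{thm:nonneg}. We first describe the program, then prove the theorem, and finally apply it to random masks.

\subsection{Program and main theorem}

A positive rank-one tensor is the exponential of a linear function of $n$ variables. The loss $|x-y|^p$ is not convex in $\log x$, because it levels off as $x\to0$. We correct this by adding a term that is active only when $x<y$. For $x>0$ and $y\ge0$, let
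\begin{equation}\label{eq:phi}
 \phi(x,y):=|x-y|^p+p\int_{\min\{x,y\}}^{y}\frac{(y-s)^p}{s}\,ds .
\end{equation}
Given $y\in[0,B]^\Omega$, consider the program
\begin{equation}\label{eq:cp}\tag{CP}
\begin{aligned}
 \min_{\theta\in\RR^n}\quad&\frac1{|\Omega|}\sum_{\alpha\in\Omega}\phi(X_\alpha,y_\alpha),
 \qquad X_\alpha:=B\exp\Bigl(\sum_{k=1}^d\theta_{k,\alpha_k}\Bigr),\\
 \text{s.t.}\quad&-\log(B/\sigma)\le\theta_{k,i}\le0,\qquad\forall k\in[d],\ i\in[n_k].
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:nonneg}
Let $\Omega$ be any mask, and assume that some $T\in\mathcal R_B^+$ satisfies $\|T-Y\|_\Omega\le\sigma$. Let $y$ be obtained by clipping $Y$ to $[0,B]$. Then an approximate solution of \eqref{eq:cp}, computable in deterministic polynomial time, gives $X\in\mathcal R_B^+$ with
\[
 \|X-Y\|_\Omega\le6\Lambda^{1/p}\sigma .
\]
\end{theorem}

\begin{example}
For $x\ge y$ we have $\phi=(x-y)^p$. For $x<y$,
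\[
 \phi=y\log(y/x)\quad(p=1),\qquad \phi=2y^2\log(y/x)-2y(y-x)\quad(p=2).
\]
If $p=2$, the divergence $y^2\log(y^2/x^2)-y^2+x^2$ lies between $\phi$ and $2\phi$. Minimizing its sum over $\Omega$ is maximum likelihood estimation in the quasi-independence model for the table $(y_\alpha^2)$. That problem is classically solved by iterative proportional fitting \cite{BFH}.
\end{example}

\subsection{Proof of \Cref{thm:nonneg}}

We need two lemmas. The first compares $\phi$ with the true loss.

\begin{lemma}\label{lem:phi}
The function $\phi(x,y)$ is convex in $\log x$, and
\[
 |x-y|^p\le\phi(x,y)\le\bigl(1+p\log^+(y/x)\bigr)|x-y|^p .
\]
\end{lemma}

\begin{proof}
The derivative with respect to $\log x$ is $-py(y-x)^{p-1}$ for $x<y$, and $px(x-y)^{p-1}$ for $x>y$. It is nondecreasing, which proves convexity. The integral in \eqref{eq:phi} vanishes for $x\ge y$. For $x<y$ it lies between $0$ and $(y-x)^p\log(y/x)$.
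\end{proof}

The upper bound is useless at a tensor with zero entries. The second lemma gets around this by comparing with a nearby positive tensor.

\begin{lemma}\label{lem:magnitudes}
Let $y\in[0,B]^\Omega$, and suppose that $\|T-y\|_\Omega\le\sigma$ for some $T\in\mathcal R_B^+$. One can compute in polynomial time a positive $X\in\mathcal R_B^+$ with $\|X-y\|_\Omega\le5\Lambda^{1/p}\sigma$.
\end{lemma}

\begin{proof}
Write $T=B\,u^{(1)}\otimes\dots\otimes u^{(d)}$ with $u^{(k)}\in[0,1]^{n_k}$. Replace every $u^{(k)}_i$ by $\max\{u^{(k)}_i,\sigma/B\}$, and call the resulting tensor $T'$. It is feasible for \eqref{eq:cp}. If $T'_\alpha\ne T_\alpha$, then one factor of $T'_\alpha$ equals $\sigma/B$, so $0\le T_\alpha\le T'_\alpha\le\sigma$. Hence $\|T'-y\|_\Omega\le2\sigma$. Moreover $y_\alpha/T'_\alpha\le(B/\sigma)^d$. By \Cref{lem:phi}, the optimal value of \eqref{eq:cp} is at most
\[
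 \bigl(1+pd\log(B/\sigma)\bigr)(2\sigma)^p\le p\Lambda(2\sigma)^p .
\]

The objective is convex and $pB^p$-Lipschitz in each variable on the feasible box. Since $p$ is an integer, it is an elementary function and can be evaluated to any precision in polynomial time. The ellipsoid method \cite{GLS}, followed by rounding, gives a feasible $X$ with rational factors whose value is within $\sigma^p$ of the optimum. By \Cref{lem:phi} again,
\[
 \|X-y\|_\Omega^p\le p\Lambda(2^p+1)\sigma^p .
\]
The claim follows from $(2^p+1)^{1/p}\le3$ and $p^{1/p}\le3/2$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:nonneg}]
Since $T_\alpha\in[0,B]$, the number $y_\alpha$ lies between $T_\alpha$ and $Y_\alpha$. Thus $\|T-y\|_\Omega\le\sigma$ and $\|y-Y\|_\Omega\le\sigma$. Apply \Cref{lem:magnitudes} and the triangle inequality.
\end{proof}

\subsection{Recovery from random observations}

On a random mask, \Cref{thm:nonneg} controls the unobserved entries with a nearly linear number of observations. The noise may be chosen after the mask.

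\begin{corollary}\label{cor:random}
Let $0<\gamma\le1$, and let $\Omega$ be a uniformly random subset of $\NN$ of a given size $|\Omega|\ge24\gamma^{-1}n\log(2dB/\sigma)$. With probability at least $1-4^{-n}$, the following holds for all $T\in\mathcal R_B^+$ and all $Y$ with $\|T-Y\|_\Omega\le\sigma$. The tensor $X$ of \Cref{thm:nonneg} satisfies
\[
 \bigl\|\min\{|X-T|,\ \gamma^{-1/p}\sigma\}\bigr\|_{\NN}\le20\Lambda^{1/p}\sigma ,
\]
where the minimum is taken entrywise. If $\gamma\le(\sigma/B)^p$, the left side equals $\|X-T\|_{\NN}$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\section{Recovering the signs by SDP}\label{s:signs}

We now allow entries of both signs. We state \Cref{thm:signed}, prove it, and then show that its hypothesis on the mask cannot be dropped.

\subsection{Tree masks and main theorem}

\begin{definition}
A mask $\Omega$ is a \emph{tree mask} if there are a tree $\mathcal T$ on the vertex set $[d]$ and sets $\Omega_{kl}\subseteq[n_k]\times[n_l]$ such that
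\[
 \Omega=\{\alpha\in\NN:\ (\alpha_k,\alpha_l)\in\Omega_{kl}\ \text{ for every edge }kl\text{ of }\mathcal T\}.
\]
\end{definition}

\begin{example}
Every matrix mask is a tree mask. So is $\Omega_{12}\times[3]$ for any set $\Omega_{12}$ of pixels, which is the image inpainting mask of \cite{CL}. So is the set of walks with $d$ vertices in any graph.
\end{example}

\begin{theorem}\label{thm:signed}
Assume that some $T\in\mathcal R_B$ satisfies $\|T-Y\|_\Omega\le\sigma$. A randomized polynomial-time algorithm returns $X\in\mathcal R_B$ such that, with probability at least $2/3$:
\begin{enumerate}[label=(\alph*)]
\item if $d=2$ and $\Omega$ is any mask, then
$\|X-Y\|_\Omega=O\bigl((\Lambda+\sqrt{\log n})^{1/p}\sigma\bigr)$;
\item if $\Omega$ is a tree mask and the tree is given, then
$\|X-Y\|_\Omega=O\bigl((d\Lambda\sqrt{\log n})^{1/p}\sigma\bigr)$.
\end{enumerate}
\end{theorem}

\begin{remark}
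The proofs of \Cref{thm:nonneg} and \Cref{thm:signed}(a) do not use that the observations have equal weights. Both results hold when $\|\cdot\|_\Omega$ is defined by any rational probability distribution on $\Omega$.
\end{remark}

\subsection{Proof of \Cref{thm:signed}}

A function $s:\NN\to\FF_2$ is \emph{additive} if $s(\alpha)=\sum_kz_k(\alpha_k)$ for some functions $z_k:[n_k]\to\FF_2$. In that case $(-1)^s$ is a rank-one tensor. The restrictions of additive functions to $\Omega$ form a binary code, namely the column space of the matrix $V_\Omega^{\FF_2}$ of \cite{CL}.

Let $b(\alpha)=1$ if $Y_\alpha<0$, and $b(\alpha)=0$ otherwise. Let $y:=\min\{|Y|,B\}$. Then $\||T|-y\|_\Omega\le\sigma$, so \Cref{lem:magnitudes} gives a positive $X^+\in\mathcal R_B^+$ with
\begin{equation}\label{eq:Xplus}
 \|X^+-y\|_\Omega\le5\Lambda^{1/p}\sigma .
\end{equation}
The next lemma reduces the choice of signs to weighted decoding.

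\begin{lemma}\label{lem:decoding}
Some additive function $t$ satisfies $\|y\one_{t\ne b}\|_\Omega\le\sigma$. For every additive function $s$, the tensor $X=(-1)^sX^+$ lies in $\mathcal R_B$ and satisfies
\[
 \|X-Y\|_\Omega\le6\Lambda^{1/p}\sigma+2\|y\one_{s\ne b}\|_\Omega .
\]
\end{lemma}

\begin{proof}
Define $t$ by the signs of the factors of $T$, counting zero as positive. If $t(\alpha)\ne b(\alpha)$, then $T_\alpha Y_\alpha\le0$, so $y_\alpha\le|T_\alpha-Y_\alpha|$. This proves the first claim. For the second, write
\[
 X-Y=(-1)^s(X^+-y)+\bigl((-1)^s-(-1)^b\bigr)y+\bigl((-1)^by-Y\bigr).
\]
The first term is bounded by \eqref{eq:Xplus}. The last term has norm at most $\sigma$, because $(-1)^by$ is the clipping of $Y$ to $[-B,B]$.
\end{proof}

We use the SDP algorithm for Min UnCut of \cite{ACMM}. Its input is a system of equations $z_i+z_j=b_{ij}$ over $\FF_2$ in at most $n$ variables, with nonnegative weights. In randomized polynomial time it finds an assignment whose violated weight is at most $\kappa=O(\sqrt{\log n})$ times the minimum. By repetition, its failure probability can be made exponentially small.

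\begin{proof}[Proof of \Cref{thm:signed}]
For (a), apply this algorithm to the equations $z_1(i)+z_2(j)=b(i,j)$ with weights $y_{ij}^p$. By \Cref{lem:decoding} it returns an additive $s$ with $\|y\one_{s\ne b}\|_\Omega^p\le\kappa\sigma^p$, and the bound follows.

For (b), let $\nu$ be the distribution on $\Omega$ with $\nu(\alpha)$ proportional to $(X_\alpha^+)^p$. Since $X^+$ has rank one, $\nu$ factors over the edges of $\mathcal T$. Hence, conditionally on $\alpha_k$, the coordinates in different components of $\mathcal T-k$ are independent.

Consider a mode $k$, a neighbor $l$ of $k$, and an index $i$ that occurs in mode $k$ of $\Omega$. Draw $\xi_{k\to l}(i)$ from the conditional law, given $\alpha_k=i$, of the coordinates in the component of $\mathcal T-k$ that contains $l$. Make all these draws independently. We assemble them into two kinds of tuples in $\Omega$:
\begin{itemize}
\item $V_k(i)$ consists of $i$ and of $\xi_{k\to l}(i)$ for all neighbors $l$ of $k$;
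\item $E_{kl}(i,j)$, for an edge $kl$ and a pair $(i,j)$ that occurs in $\Omega$, consists of $i$, $j$, all $\xi_{k\to l'}(i)$ with $l'\ne l$, and all $\xi_{l\to k'}(j)$ with $k'\ne k$.
\end{itemize}
If $\alpha\sim\nu$ is independent of the draws, then each of $V_k(\alpha_k)$ and $E_{kl}(\alpha_k,\alpha_l)$ has law $\nu$.

The additive function $t$ of \Cref{lem:decoding} satisfies, for $\alpha\in\Omega$,
\begin{equation}\label{eq:tree}
 t(\alpha)=\sum_{kl\in\mathcal T}t\bigl(E_{kl}(\alpha_k,\alpha_l)\bigr)-\sum_{k=1}^d(\deg k-1)\,t\bigl(V_k(\alpha_k)\bigr).
\end{equation}
Indeed, the index $\alpha_k$ occurs $\deg k$ times in the first sum and $\deg k-1$ times in the second. Each $\xi_{k\to l}(\alpha_k)$ occurs $\deg k-1$ times in both.

For each edge $kl$, apply the Min UnCut algorithm to the equations $z(i)+z'(j)=b(E_{kl}(i,j))$, weighted by the law of $(\alpha_k,\alpha_l)$. Let $h_{kl}(i,j)=z(i)+z'(j)$ be the result, and define the additive function
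\[
 s(\alpha):=\sum_{kl\in\mathcal T}h_{kl}(\alpha_k,\alpha_l)-\sum_{k=1}^d(\deg k-1)\,b\bigl(V_k(\alpha_k)\bigr).
\]
Indices that do not occur in $\Omega$ contribute zero.

Put $\eta:=\nu(t\ne b)$. The function $t(E_{kl}(i,j))$ has the form $z(i)+z'(j)$, and the expected weight of the equations it violates is $\eta$. So $h_{kl}$ differs from it on expected weight at most $(\kappa+1)\eta$. Comparing with \eqref{eq:tree},
\[
 \EE\,\nu(s\ne b)\le\eta+(d-1)(\kappa+1)\eta+d\eta\le d(\kappa+2)\eta .
\]
By Markov's inequality, with probability at least $3/4$,
\[
 \|X^+\one_{s\ne b}\|_\Omega^p\le4d(\kappa+2)\,\|X^+\one_{t\ne b}\|_\Omega^p .
\]
By \eqref{eq:Xplus} we have $\|X^+\one_{t\ne b}\|_\Omega\le6\Lambda^{1/p}\sigma$, and also
\[
 \|y\one_{s\ne b}\|_\Omega\le\|X^+\one_{s\ne b}\|_\Omega+5\Lambda^{1/p}\sigma .
\]
\Cref{lem:decoding} finishes the proof.
\end{proof}

\subsection{General masks}

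If $T_\alpha Y_\alpha>0$ for all $\alpha\in\Omega$, then Gaussian elimination finds an additive $s$ equal to $b$ on $\Omega$. \Cref{lem:decoding} then gives the factor $6\Lambda^{1/p}$ on every mask. This covers the regime of \cite{CL}, where the entries are nonzero and the noise tends to zero. Once the noise can flip signs, the problem contains noisy systems of parity equations, a connection also used in \cite{BM}.

\begin{proposition}\label{prop:xor}
Fix $d\ge3$ and $0<\sigma<1/9$. Given $\Omega$ and $Y\in\{\pm1\}^\Omega$, it is NP-hard to distinguish the case that some $T\in\mathcal R_1$ has $\|T-Y\|_\Omega\le\sigma$ from the case that every rank-one $X$ has $\|X-Y\|_\Omega\ge1/9$.
\end{proposition}

\begin{proof}
Consider a system of equations $z_az_{a'}z_{a''}=\beta$ in variables with values $\pm1$. H{\aa}stad \cite{Has} proved that, for every small $\delta>0$, it is NP-hard to distinguish whether a $1-\delta$ fraction of them can be satisfied or at most a $1/2+\delta$ fraction.

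Index mode $1$ by the variables and one extra symbol $o$. Modes $4,\dots,d$ have size one. For each equation, create new indices $j,j'$ in mode $2$ and $k,k'$ in mode $3$, and observe
\[
 Y_{a,j,k}=\beta,\qquad Y_{a',j',k}=Y_{a'',j',k'}=Y_{o,j,k'}=1 .
\]
Given an assignment, set $z_o=1$. The signs of the new indices can be chosen to match the first three entries, and the fourth then matches if the equation holds. In the first case this gives a residual of at most $2\delta^{1/p}$.

Conversely, let $z$ be the signs of the first factor of $X$. If the assignment $(z_az_o)_a$ violates an equation, then $X_\alpha Y_\al\le0$ at one of its four entries. In the second case we get $\|X-Y\|_\Omega^p\ge(1/2-\delta)/4$. Now take $\delta$ small.
\end{proof}

\section{Hardness for nonnegative tensors}\label{s:hard}

This section shows that \Cref{thm:nonneg} cannot be improved by more than a constant. We state the result, introduce an intermediate problem on real linear equations, and convert that problem into a mask.

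\subsection{Main theorem}

\begin{theorem}\label{thm:hard}
There are absolute constants $c,C>0$ with the following property. Fix integers $p\ge1$, $d\ge3$ and $H\ge d^C$. There is a polynomial-time map from 3SAT formulas to instances of order $d$, with positive data and $B/\sigma=H$, such that:
\begin{itemize}
\item if the formula is satisfiable, then some positive $T\in\mathcal R_B^+$ has $\|T-Y\|_\Omega\le\sigma$;
\item otherwise, every real rank-one tensor $X$, bounded or not, has $\|X-Y\|_\Omega\ge2c\Lambda^{1/p}\sigma$.
\end{itemize}
In particular, no polynomial-time algorithm has factor $c\Lambda^{1/p}$ for $\mathcal R_B^+$ on such instances, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

Some lower bound on $H$ in terms of $d$ is needed, since the zero tensor has factor $H+1$. As $H$ is arbitrary, the theorem also shows that no constant factor is possible without a bound on the entries.

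The proof uses observations of two sizes. A large observation enforces a linear equation among the logarithms of the factors. An observation equal to $1$ can be abandoned at cost at most $1$, however far the fitted value drops. Choosing which small observations to abandon is the hard part.

\subsection{A gap problem for linear equations}

Let $\mathcal V$ be a finite set with a distinguished element $o$. A \emph{system} consists of a list of $m$ elements of $\mathcal V\setminus\{o\}$ and a list of $m$ equations. Repetitions are allowed, and are counted. Each equation has the form
\begin{equation}\label{eq:equation}
 \sum_{t=1}^q\bigl(f(v_t)-f(v_t')\bigr)=\beta,\qquad v_t,v_t'\in\mathcal V,\quad\beta\in\{0,1\},
\end{equation}
where the unknown is a function $f:\mathcal V\to\RR$ with $f(o)=0$.

\begin{lemma}\label{lem:gap}
There are absolute positive integers $C_1,K_0$ such that the following holds for every fixed integer $K\ge K_0$, with $\eta:=K^{-C_1}$. One can map 3SAT formulas, in polynomial time, to systems with $2\le q\le1/\eta$ in every equation, with two properties.

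If the formula is satisfiable, then some $f:\mathcal V\to\{0,1\}$ with $f(o)=0$ satisfies all the equations, has all partial sums in \eqref{eq:equation} in $[-1,1]$, and equals $1$ on exactly $m/K$ listed elements.

Otherwise, no $f:\mathcal V\to\RR$ with $f(o)=0$ satisfies all of the following:
\begin{enumerate}[label=(\roman*)]
\item all but $\eta m$ of the equations hold up to an error of $\eta$;
\item $f<-1$ on at most $\eta m$ listed elements;
\item $f\ge1/(2K)$ on at most $m/400$ listed elements.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The gap between $m/K$ and $m/400$ is linear in $K$, while the precision $\eta$ is only polynomially small. Both features are needed for a tight bound.

\subsection{Proof of \Cref{thm:hard}}

Let $L$ be a positive integer, to be chosen at the end, and put $K:=(d-1)L$. Take the system of \Cref{lem:gap}, and let $W:=\eta^{-6}$. We assume throughout that $K$ exceeds a large absolute constant.

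\subsubsection{The instance}

Mode $1$ contains the indices $\mathcal V$. Each of the modes $3,\dots,d$ contains a default index, which is understood whenever a coordinate is not displayed. All other indices are private to one of the following gadgets.

For each equation \eqref{eq:equation}, create $j_1,\dots,j_q$ in mode $2$ and $k_1,\dots,k_q$ in mode $3$. With $j_{q+1}:=j_1$, observe
\begin{equation}\label{eq:gadget1}
 Y(v_t,j_t,k_t)=W,\qquad
 Y(v_t',j_{t+1},k_t)=\begin{cases}W,&t<q,\\2^{L\beta}W,&t=q,\end{cases}
 \qquad t\in[q].
\end{equation}

For each listed element $v$, create $i$ in mode $1$, then $j,j',j''$ in mode $2$, and $h_l$ in mode $l$ for $l=3,\dots,d$. Observe
\begin{gather}
 Y(o,j'')=Y(i,j)=W,\qquad Y(i,j'')=W^2,\label{eq:gadget2}\\
 Y(v,j')=W,\qquad Y(o,j',h_l)=W\quad(l=3,\dots,d),\label{eq:gadget3}\\
 Y(v,j,h_3,\dots,h_d)=1.\label{eq:gadget4}
\end{gather}
In \eqref{eq:gadget3}, the index $h_l$ occupies mode $l$. The observations \eqref{eq:gadget4} are called \emph{small}, and all the others \emph{large}. All these positions are distinct, and
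\begin{equation}\label{eq:size}
 |\Omega|\le(2/\eta+d+3)\,m\le K^{O(1)}m .
\end{equation}

\subsubsection{Satisfiable formulas}

Let $f$ be the solution from \Cref{lem:gap}. Give $v\in\mathcal V$ the factor $2^{-Lf(v)}$, and give the default indices the factor $1$.

In an equation gadget, let $s_t$ be the $t$-th partial sum, with $s_0=0$. Give $j_t$ the factor $2^{-Ls_{t-1}}$, and give $k_t$ the factor $2^{L(f(v_t)+s_{t-1})}W$. Since $s_q=\beta$, this matches \eqref{eq:gadget1} exactly.

In the gadget of $v$, give $i,j,j',j'',h_l$ the factors
\[
 W,\qquad1,\qquad2^{Lf(v)}W,\qquad W,\qquad2^{-Lf(v)},
\]
respectively. This matches \eqref{eq:gadget2} and \eqref{eq:gadget3} exactly. The small observation is fitted by $2^{-Kf(v)}$.

The factors in modes $1,2,3$ are at most $W$, $2^LW$ and $2^{2L}W$, and those in the remaining modes are at most $1$. So the resulting positive tensor $T$ satisfies
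\begin{equation}\label{eq:yes}
 \sum_{\alpha\in\Omega}|T_\alpha-Y_\alpha|^p\le\frac mK,\qquad \max_{\alpha\in\NN}T_\alpha\le2^{3L}W^3 .
\end{equation}

\subsubsection{Unsatisfiable formulas}

We claim that every rank-one $X$ satisfies
\begin{equation}\label{eq:no}
 \sum_{\alpha\in\Omega}|X_\alpha-Y_\alpha|^p\ge\frac{m}{800\cdot7^p}.
\end{equation}
Suppose that $X$ violates this. Since the data are positive, we may replace the factors of $X$ by their absolute values. After a small perturbation, they are all positive. Let $u$ be the factor in mode $1$, and put
\[
 f(v):=L^{-1}\log_2(u_o/u_v),\qquad v\in\mathcal V .
\]

Call a gadget \emph{intact} if $|X_\alpha-Y_\alpha|\le\sqrt W$ at all of its large observations. Every other gadget contributes at least $\sqrt W=\eta^{-3}$ to the sum in \eqref{eq:no}, so at most $\eta^3m$ gadgets are not intact. In an intact gadget, each large observation has relative error at most $\eta^3$, and hence
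\begin{equation}\label{eq:logerror}
 |\log_2(X_\alpha/Y_\alpha)|\le2\eta^3 .
\end{equation}

In an equation gadget the private factors cancel:
\[
 \sum_{t=1}^q\log_2\frac{X(v_t',j_{t+1},k_t)}{X(v_t,j_t,k_t)}=L\sum_{t=1}^q\bigl(f(v_t)-f(v_t')\bigr).
\]
With $Y$ in place of $X$, the left side equals $L\beta$. So the equation of an intact gadget holds up to an error of $4q\eta^3\le\eta$. This gives (i) of \Cref{lem:gap}.

In the gadget of $v$, the rank-one structure gives
\[
 X(v,j,h_3,\dots,h_d)=\Bigl(\frac{u_v}{u_o}\Bigr)^{d-1}\,\frac{X(o,j'')\,X(i,j)}{X(i,j'')}\,\prod_{l=3}^d\frac{X(o,j',h_l)}{X(v,j')} .
\]
If the gadget is intact, then by \eqref{eq:logerror} this equals $2^{-Kf(v)+e}$, where $|e|\le4d\eta^3\le1/4$.

If $f(v)<-1$, the error at the small observation is therefore at least $2^{K-1}$. This happens in at most $2^{1-K}m$ intact gadgets. Since $2^{1-K}+\eta^3\le\eta$, we obtain (ii).

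If $f(v)\ge1/(2K)$, the error at the small observation is at least $1-2^{-1/4}>1/7$. This happens in at most $m/800$ intact gadgets, which gives (iii). We have contradicted \Cref{lem:gap}, so \eqref{eq:no} holds.

\subsubsection{The parameters}

Let $\sigma_0:=(m/(K|\Omega|))^{1/p}$, let $\sigma$ be a power of two in $[\sigma_0,2\sigma_0]$, and let $B:=H\sigma$. By \eqref{eq:size}, we have $1/\sigma\le K^{O(1)}$. Since also $W=K^{O(1)}$ and $K\le dL$, there is an absolute constant $C_2$ with
\[
 \log\bigl(2^{3L}W^3/\sigma\bigr)\le C_2(L+\log d).
\]
Choose $L:=\lfloor(\log H)/(2C_2)\rfloor$. If the constant $C$ is large enough, then $H\ge d^C$ ensures three things: $K$ is as large as we assumed, $2^{3L}W^3\le B$, and $K\ge c_1\Lambda$ for an absolute constant $c_1\in(0,1]$.

For a satisfiable formula, \eqref{eq:yes} gives $T\in\mathcal R_B^+$ and $\|T-Y\|_\Omega\le\sigma$. For an unsatisfiable formula, \eqref{eq:no} gives
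\[
 \|X-Y\|_\Omega\ge\frac17\Bigl(\frac K{800}\Bigr)^{1/p}\sigma_0\ge\frac{c_1}{11200}\,\Lambda^{1/p}\sigma
\]
for every rank-one $X$. This proves \Cref{thm:hard}.\qed

\appendix

\section{Additional proofs}

\subsection{Proof of \Cref{cor:random}}\label{app:random}

Let $\mathcal N\subseteq\mathcal R_B^+$ consist of the tensors whose factor entries are multiples of $\sigma/(dB)$ in $[0,1]$. Then $|\mathcal N|\le(2dB/\sigma)^n$, and every tensor in $\mathcal R_B^+$ is entrywise within $\sigma$ of an element of $\mathcal N$. Let $\psi(x):=\min\{|x|,\gamma^{-1/p}\sigma\}$.

Fix $A,A'\in\mathcal N$ with $\|\psi(A-A')\|_\NN\ge\sigma$. The function $\gamma\sigma^{-p}\psi(A-A')^p$ takes values in $[0,1]$ and has mean at least $\gamma$. The Chernoff bound holds for sampling without replacement \cite{Hoe}. It shows that the average over $\Omega$ is less than half of the mean with probability at most $e^{-\gamma|\Omega|/8}$. By a union bound, with probability at least $1-(2dB/\sigma)^{-n}$,
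\[
 \|\psi(A-A')\|_\NN\le\max\{\sigma,\ 2\|A-A'\|_\Omega\},\qquad\forall A,A'\in\mathcal N .
\]
Since $\psi$ is $1$-Lipschitz, it follows that $\|\psi(X-T)\|_\NN\le2\|X-T\|_\Omega+6\sigma$ for all $X,T\in\mathcal R_B^+$. Finally, \Cref{thm:nonneg} gives $\|X-T\|_\Omega\le7\Lambda^{1/p}\sigma$.\qed

\subsection{Proof of \Cref{lem:gap}}\label{app:gap}

An instance of \emph{smooth label cover} consists of a regular graph, finite sets $\Sigma$ and $\Gamma$, and a map $\pi_{e,u}:\Sigma\to\Gamma$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $(a_u)$ of the vertices by elements of $\Sigma$ satisfies the edge $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$. We use the following known result.

\begin{theorem}[\cite{GRSW}, building on \cite{Kho}]\label{thm:slc}
There is an absolute constant $c_0>0$ such that, for all fixed positive integers $r$ and $J$, 3SAT reduces in polynomial time to smooth label cover with the following properties.
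\begin{itemize}
\item The sizes of $\Sigma$ and $\Gamma$ depend only on $r$ and $J$.
\item Every fiber of every map $\pi_{e,u}$ has at most $D:=4^r$ elements.
\item For each vertex $u$ and distinct $a,a'\in\Sigma$, at most a $1/J$ fraction of the edges $e$ at $u$ have $\pi_{e,u}(a)=\pi_{e,u}(a')$.
\item If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $2^{-c_0r}$ fraction of them.
\end{itemize}
\end{theorem}

Take the least $r$ with $2^{-c_0r}\le2^{-23}K^{-10}$, so that $D=K^{O(1)}$. Then take $J:=100\,(2^{15}K^5D^2)^2$.

\subsubsection*{The system}

A \emph{biased} vector is a random vector in $\{0,1\}^\Sigma$ or $\{0,1\}^\Gamma$ whose coordinates are independent and equal to $1$ with probability $1/K$. The set $\mathcal V$ consists of $o$ and all pairs $(u,y)$, where $u$ is a vertex and $y\in\{0,1\}^\Sigma$. We write $f_u(y)$ for $f(u,y)$. A random listed element is a pair $(u,y)$ with $u$ uniform and $y$ biased. A random equation is of one of two types, each with probability $1/2$.

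\emph{Partition equations.} Choose a uniform vertex $u$. Assign each element of $\Sigma$ independently and uniformly to one of $K$ classes, and let $y^1,\dots,y^K$ be the indicator vectors of the classes. The equation is
\begin{equation}\label{eq:partition}
 \sum_{t=1}^K\bigl(f_u(y^t)-f(o)\bigr)=1 .
\end{equation}

\emph{Edge equations.} Choose a uniform edge $e=uv$ with a random orientation. Choose independent biased vectors $z,\bar z\in\{0,1\}^\Gamma$ and $w\in\{0,1\}^\Sigma$. Fix a partition $\Sigma=A_1\cup\dots\cup A_D$, with empty parts allowed, such that $\pi_{e,u}$ is injective on each part. Define
\[
 (y_u^t)_a:=\begin{cases}z_{\pi_{e,u}(a)},&a\in A_t,\\w_a,&a\notin A_t.\end{cases}
\]
Define $\bar y_u^t$ in the same way with $\bar z$ in place of $z$, and define $y_v^t,\bar y_v^t$ likewise from $\pi_{e,v}$. The equation is
\begin{equation}\label{eq:edge}
 \sum_{t=1}^D\bigl(f_u(y_u^t)-f_u(\bar y_u^t)\bigr)+\sum_{t=1}^D\bigl(f_v(\bar y_v^t)-f_v(y_v^t)\bigr)=0 .
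\end{equation}

In both types, every argument other than $o$ is distributed as a random listed element. For \eqref{eq:edge}, this uses the regularity of the graph and the injectivity on each $A_t$. Since $K$, $\Sigma$ and $\Gamma$ are fixed, both distributions can be realized exactly by lists of a common polynomial length $m$.

\subsubsection*{Satisfiable formulas}

Let $(a_u)$ satisfy all edges, and put $f_u(y):=y_{a_u}$. This equals $1$ on a $1/K$ fraction of the listed elements. In \eqref{eq:partition}, one term is $1$ and the others vanish. In \eqref{eq:edge}, let $b:=\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$. One term of the first sum is $z_b-\bar z_b$, one term of the second is $\bar z_b-z_b$, and all the others vanish. So all equations hold, and all partial sums lie in $[-1,1]$.

\subsubsection*{Unsatisfiable formulas}

Suppose that $f$ satisfies (i)--(iii). We construct, in five steps, a labeling that contradicts \Cref{thm:slc}.

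\emph{Step 1: truncation.} An equation of a given type has error greater than $\eta$ with probability at most $2\eta$. If a partition equation has error at most $\eta$ and all its terms are at least $-1$, then all its terms lie in $[-1,K+1]$. By (i) and (ii), we conclude that $|f|>2K$ on at most a $(K+2)\eta$ fraction of the listed elements.

Let $g$ equal $f$ where $|f|\le2K$, and $0$ elsewhere. Then $g$ still satisfies (iii). Each equation has at most $Q:=K+4D$ arguments other than $o$. So, for each type of equation, the mean squared error of $g$ is at most
\[
 \eta_1:=\eta^2+\bigl(2+Q(K+2)\bigr)(2KQ+1)^2\eta .
\]
Since $D=K^{O(1)}$, we can fix the absolute constant $C_1$ so that
\begin{equation}\label{eq:eta1}
 \eta_1\le10^{-7}K^{-3}D^{-2}.
\end{equation}
This also gives $q\le\max\{K,2D\}\le1/\eta$.

\emph{Step 2: linearity.} The functions
\[
 \chi_S(y):=\prod_{a\in S}\frac{Ky_a-1}{\sqrt{K-1}},\qquad S\subseteq\Sigma,
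\]
form an orthonormal basis under the biased distribution. Write $g_u=\sum_S\hat g_u(S)\chi_S$. For distinct classes $t,t'$ of a random partition, $\EE[\chi_S(y^t)\chi_{S'}(y^{t'})]$ equals $(1-K)^{-|S|}$ if $S=S'$, and vanishes otherwise. Therefore
\[
 \EE\Bigl(\sum_{t=1}^Kg_u(y^t)-1\Bigr)^2=\bigl(K\hat g_u(\emptyset)-1\bigr)^2+K\sum_{S\ne\emptyset}\bigl(1-(1-K)^{1-|S|}\bigr)\hat g_u(S)^2 .
\]
The coefficient of $\hat g_u(S)^2$ is zero for $|S|=1$, and is at least $1$ for $|S|\ge2$. Let
\[
 \ell_u(y):=\frac1K+\sum_{a\in\Sigma}x_{u,a}\Bigl(y_a-\frac1K\Bigr),
\]
where the sum is the degree-one part of $g_u$. Averaging over $u$, we obtain
\begin{equation}\label{eq:linear}
 \EE_{u,y}\bigl(g_u(y)-\ell_u(y)\bigr)^2\le\eta_1 .
\end{equation}
Since $|g_u|\le2K$ and each $y_a$ has variance at least $1/(2K)$, every $u$ satisfies
\begin{equation}\label{eq:norm}
 \sum_{a\in\Sigma}x_{u,a}^2\le8K^3 .
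\end{equation}

\emph{Step 3: large coefficients.} Let $\tau:=1/(8K)$, and call $u$ \emph{flat} if $|x_{u,a}|<\tau$ for all $a$. We claim that a flat vertex has
\begin{equation}\label{eq:flat}
 \Pr\nolimits_y\bigl[\ell_u(y)\ge3/(4K)\bigr]\ge1/16 .
\end{equation}
Let $Z:=\ell_u(y)-1/K$ and $s^2:=\EE Z^2$. If $s\le\tau$, then \eqref{eq:flat} follows from Chebyshev's inequality. Suppose that $s>\tau$. As $Z$ is a sum of independent centered terms bounded by $\tau$, we have $\EE Z^4\le3s^4+\tau^2s^2\le4s^4$. H\"older's inequality gives $\EE|Z|\ge s^3/(\EE Z^4)^{1/2}\ge s/2$. Hence
\[
 s/4\le\EE\max\{Z,0\}\le s\,\Pr[Z>0]^{1/2},
\]
which proves \eqref{eq:flat}.

On the other hand, (iii), \eqref{eq:linear} and \eqref{eq:eta1} give
\[
 \Pr\nolimits_{u,y}\bigl[\ell_u(y)\ge3/(4K)\bigr]\le\frac1{400}+16K^2\eta_1\le\frac1{320}.
\]
So at most $5\%$ of the vertices are flat.

\emph{Step 4: consistency.} Define $P_{e,u}\in\RR^\Gamma$ by $P_{e,u}(b):=\sum_{\pi_{e,u}(a)=b}x_{u,a}$. With $\ell$ in place of $f$, the left side of \eqref{eq:edge} becomes
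\[
 \sum_{b\in\Gamma}(z_b-\bar z_b)\bigl(P_{e,u}(b)-P_{e,v}(b)\bigr).
\]
Its mean square is at least $K^{-1}\EE_e\|P_{e,u}-P_{e,v}\|_2^2$. By Step 1, \eqref{eq:linear} and the triangle inequality, its root mean square is at most $(4D+1)\sqrt{\eta_1}$. Hence
\[
 \EE_e\|P_{e,u}-P_{e,v}\|_2^2\le25KD^2\eta_1\le\tfrac1{100}(\tau/4)^2 .
\]
Thus $\|P_{e,u}-P_{e,v}\|_2\le\tau/4$ for at least $99\%$ of the edges.

\emph{Step 5: decoding.} Let
\[
 \mathcal M_u:=\{a:|x_{u,a}|\ge\tau/(8D)\},\qquad\mathcal L_u:=\{a:|x_{u,a}|\ge\tau/2\}.
\]
By \eqref{eq:norm}, $|\mathcal M_u|\le2^{15}K^5D^2$ and $|\mathcal L_u|\le2^{11}K^5$. By the choice of $J$, the map $\pi_{e,u}$ is injective on $\mathcal M_u$ for at least $99\%$ of the edges at $u$. So at least $90\%$ of the oriented edges $e=uv$ have all of these properties: $u$ is not flat, $\|P_{e,u}-P_{e,v}\|_2\le\tau/4$, and the two maps are injective on $\mathcal M_u$ and $\mathcal M_v$.

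Fix such an edge. Choose $a$ with $|x_{u,a}|\ge\tau$, and let $b:=\pi_{e,u}(a)$. The other labels in the fiber of $b$ lie outside $\mathcal M_u$, so they contribute at most $\tau/8$ to $P_{e,u}(b)$. Hence $|P_{e,u}(b)|\ge7\tau/8$ and $|P_{e,v}(b)|\ge5\tau/8$. The fiber $\pi_{e,v}^{-1}(b)$ contains at most one element of $\mathcal M_v$, and its other elements contribute at most $\tau/8$. So it contains an element of $\mathcal L_v$.

Now label each vertex $u$ by an independent uniform element of $\mathcal L_u$, or arbitrarily if $\mathcal L_u$ is empty. The expected fraction of satisfied edges is at least $0.9\cdot2^{-22}K^{-10}>2^{-c_0r}$. This contradicts \Cref{thm:slc}.\qed

\begin{thebibliography}{99}

\bibitem{ACMM} A.~Agarwal, M.~Charikar, K.~Makarychev, and Y.~Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In \emph{STOC}, 2005.

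\bibitem{Asw} A.~Aswani. Low-rank approximation and completion of positive tensors. \emph{SIAM J. Matrix Anal. Appl.}, 37, 2016.

\bibitem{BM} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.

\bibitem{BRW} A.~Bhaskara, A.~K. Ruwanpathirana, and M.~Wijewardena. Additive error guarantees for weighted low rank approximation. In \emph{ICML}, 2021.

\bibitem{BiM} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.

\bibitem{BFH} Y.~M.~M. Bishop, S.~E. Fienberg, and P.~W. Holland. \emph{Discrete Multivariate Analysis: Theory and Practice}. MIT Press, 1975.

\bibitem{BRS} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 13, 2017.

\bibitem{CL} D.~Cifuentes and Z.~Li. Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062, 2025.

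\bibitem{CD} A.~Cosse and L.~Demanet. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. \emph{Found. Comput. Math.}, 21, 2021.

\bibitem{DG} I.~Dinur and K.~Golubev. Direct sum testing: the general case. In \emph{APPROX/RANDOM}, 2019.

\bibitem{GG} N.~Gillis and F.~Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.}, 32, 2011.

\bibitem{GL} A.~Gomez-Leos and O.~L\'opez. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431, 2024.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GRSW} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 12, 2016.

\bibitem{Has} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48, 2001.

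\bibitem{HOS} J.~M. Hendrickx, A.~Olshevsky, and V.~Saligrama. Minimax rank-1 matrix factorization. In \emph{AISTATS}, 2020.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{KLLST} J.~A. Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian. Matrix completion in almost-verification time. In \emph{FOCS}, 2023.

\bibitem{Kho} S.~Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In \emph{FOCS}, 2002.

\bibitem{MMW} C.~Musco, C.~Musco, and D.~P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. In \emph{ITCS}, 2021.

\bibitem{RSW} I.~Razenshteyn, Z.~Song, and D.~P. Woodruff. Weighted low rank approximations with provable guarantees. In \emph{STOC}, 2016.

\bibitem{SSZ} M.~Singh, A.~Shapiro, and R.~Zhang. Rank one tensor completion problem. arXiv:2009.10533, 2020.

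\bibitem{ZDN} L.~Zhang, I.~Dumitriu, and J.~Nie. Rank one completion for higher order tensors. arXiv:2604.23104, 2026.

\end{thebibliography}

\end{document}
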